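\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumptions}{Assumptions}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\graph}{graph}
\DeclareMathOperator{\ord}{ord}
\newcommand{\bA}{\mathbb A}
\newcommand{\bB}{\mathbb B}
\newcommand{\bC}{\mathbb C}
\newcommand{\bN}{\mathbb N}
\newcommand{\bR}{\mathbb R}
\newcommand{\ma}{\mathsf a}
\newcommand{\mb}{\mathsf b}
\newcommand{\mc}{\mathsf c}
\newcommand{\md}{\mathsf d}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}

\title{\bf A Conservation Law for Optimal Linear Strategies of Stationary Two-Person LQG Teams with Decentralized Noisy Information Structures, and Obstructions to Finite Order}
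\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the average cost linear-quadratic-Gaussian team in which two decision makers control one plant from private noisy observations, using linear time-invariant strategies of finite or infinite order. For plants of any dimension we show that every person-by-person optimal strategy obeys a conservation law. The product of two characteristic polynomials, one describing the coherence of the observations and the other the coherence of the actuators, is rational in frequency, with a denominator fixed by the centralized solution. A finite order strategy requires each factor to be rational by itself.

We then show that this separation fails in two settings. For a scalar plant, and for two dynamically coupled scalar subsystems with local sensors and actuators, no finite order strategy is person-by-person optimal, and at a person-by-person optimum the two local filters are not both finite dimensional. This holds for all nondegenerate parameters with independent noises and diagonal control weight. For any plant with equally many inputs and outputs at both stations and nondegenerate cross channels, no finite order strategy is locally optimal for almost every reference model with sufficiently many oscillatory modes.
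\end{abstract}

\vskip6pt\noindent {\bf Index Terms.} Team Games, Decentralized Control, Noisy Information Structures, Conservation Law, Finite Dimensional Filters.

\section{Introduction}
\label{introduction}

We obtain an algebraic constraint on the optimal linear strategies of two-person Linear-Quadratic-Gaussian (LQG) teams with decentralized noisy information structures, and we use it to rule out finite dimensional solutions. The question is raised by Charalambous and Ahmed \cite{ca}, who apply a stochastic minimum principle to two coupled linear subsystems. In their conditions each Decision Maker (DM) estimates both the state and the action of the other DM. The explicit laws of \cite[Theorem 4]{ca} are then obtained by treating the two innovations processes as independent. Items (O2) and (F3) of \cite{ca} leave open whether the local filters close into Kalman filters. We address the stationary form of this question, without an independence hypothesis on the innovations.

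Finite dimensional solutions are known when information is nested or shared. Partially nested teams have linear optimal strategies \cite{hc}, quadratic invariance makes the linear problem convex \cite{rl}, and the nested two-person problem is solved by Riccati equations \cite{ll,ln}. Sufficient statistics for linear strategies under partial history sharing are given in \cite{mn}. Without such structure, each DM must estimate the other's estimate of its own estimate, and so on. This regress was noticed early in stochastic differential games \cite{willman}. The closest result to ours is that of Whittle and Rudge \cite{wr}, who solved a symmetric discrete-time example and found that its best linear strategy has no finite recursion. Makarov and Rytchkov \cite{mr} proved a similar statement for an asset pricing model. We know of no earlier finite set of invariants for the general two-person problem, and of no proof that infinite order is typical.

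The specific results are the following.

\textbf{(a)} For two DMs and arbitrary dimensions, every person-by-person optimal linear time-invariant strategy satisfies a conservation law (Theorem~\ref{law}). The canonical coherences between the two observation processes are therefore algebraic functions of frequency, given by an equation whose degree is bounded in terms of the dimensions of the plant.

\textbf{(b)} Consider the two-subsystem model of \cite{ca} with scalar subsystems, local actuators, nondegenerate noises and weights, and diagonal control weight. A finite order person-by-person optimal strategy exists if and only if the subsystems are dynamically uncoupled. When they are coupled, the two local filters at such an optimum are never both finite dimensional (Theorem~\ref{scalar}).

\textbf{(c)} Consider a plant of any order with $k$ inputs and $k$ outputs per DM, whose cross channels are nondegenerate (Assumptions~\ref{A2}). For almost every reference model with sufficiently many oscillatory modes, every finite order strategy is improved by another one arbitrarily close to it (Theorem~\ref{generic}).

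None of these results requires weak coupling, symmetry or open-loop stability. They concern linear time-invariant strategies. Nonlinear strategies can do better in nonclassical teams \cite{wit,ps}, and when they do is a separate question (see \cite{luli} for Witsenhausen's problem). A strategy that can be improved within our class is, of course, not optimal in any larger class.

Several ideas come from other fields. The invariants were suggested by the integrals of billiards in quadrics and their description by Lax matrices \cite{mv}. Continuing a boundary invariant by reflection is familiar from stationary discs \cite{lempert}. The boundedness step in Theorem~\ref{law} is the argument of \cite{nn,hs} for positive $H^{1/2}$ functions. The proof of Theorem~\ref{generic} follows the pattern of Clemens' deformation argument for rational curves on generic hypersurfaces \cite{clemens}.

Section~\ref{formulation} formulates the team. Section~\ref{variational} proves existence and derives the variational equation. Section~\ref{conditions} contains the conservation law and the resulting test for finite order. Section~\ref{applications} proves (b) and (c), and the last section lists open questions.

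\section{Stationary Linear-Quadratic-Gaussian Team Games}
\label{formulation}

Let $\bC_\pm$ be the open right and left half-planes. The \emph{extended axis} is $i\bR\cup\{\infty\}$. Put $X^\sim(s)=X(-s)^T$. The space $H_2$ consists of the Laplace transforms of real matrix functions in $L^2[0,\infty)$. For these $X^\sim=X^*$ on the axis, and the inner product is
\[
\langle X_1,X_2\rangle=\frac1{2\pi}\int_\bR\tr\big(X_1X_2^\sim\big)(i\omega)\,d\omega .
\]
The graph of a matrix $X$ is the column space of $\mat{I\\X}$.

\subsection{The Stochastic System}

The state $x\in\bR^n$, actions $u^i\in\bR^{m_i}$ and observations $y^i\in\bR^{p_i}$ satisfy
\begin{align}
dx&=(Ax+B_1u^1+B_2u^2)\,dt+G\,dW^0,\qquad x(0)=0,\label{state}\\
dy^i&=C_ix\,dt+dW^i,\qquad i=1,2,\label{obs}
\end{align}
where $W=(W^0,W^1,W^2)$ is a standard Brownian motion. Write $B=[B_1\ B_2]$, $C=[C_1^T\ C_2^T]^T$ and $P(s)=C(sI-A)^{-1}B$. The state and control weights are $H\ge0$ and $R>0$.

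\begin{assumptions}
\label{A1}
$(A,B)$ and $(A,G)$ are stabilizable, and $(C,A)$ and $(H,A)$ are detectable.
\end{assumptions}

These hold throughout. Let $\Pi$ and $\Sigma$ be the stabilizing solutions of the centralized control and filter Riccati equations, and let $F=R^{-1}B^T\Pi$, $L=\Sigma C^T$. The characteristic polynomial of the centralized closed loop is
\begin{equation}
\mu(s)=\det(sI-A+LC)\,\det(sI-A+BF).\label{mu}
\end{equation}
Let $\hat x$ be the state of the stationary centralized Kalman filter. Put $e=\dot y-C\hat x$ and $v=R^{1/2}(u+F\hat x)$. The transfer function from $(\dot y,u)$ to $(e,v)$ and its inverse are
\begin{align}
\Theta&=\diag(I,R^{1/2})\Big(I+\mat{-C\\F}(sI-A+LC)^{-1}\mat{L&B}\Big),\label{theta}\\
\Theta^{-1}&=\Big(I+\mat{C\\-F}(sI-A+BF)^{-1}\mat{L&B}\Big)\diag(I,R^{-1/2}).\label{thetainv}
\end{align}
Both are stable. For $Q\in H_2$, the rule $v=Qe$ defines the causal controller $u=K\dot y$ with
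\begin{equation}
K=NM^{-1},\qquad \mat{M\\N}=\Theta^{-1}\mat{I\\Q}.\label{youla}
\end{equation}
This is the Youla parametrization centered at the centralized optimum. As $Q$ runs over the rational elements of $H_2$, $K$ runs over all strictly proper, finite dimensional, internally stabilizing controllers \cite{zdg}.

\begin{definition}
A parameter $Q\in H_2$ is \emph{admissible} if $K=\diag(K_1,K_2)$, so that $u^i$ is a causal linear functional of $y^i$ alone. It has \emph{finite order} if $Q$, or equivalently $K$, is rational.
\end{definition}

\subsection{Pay-off and Team Optimality}

Let $\eta=(H^{1/2}x,R^{1/2}u)$. Let the reference signal $\theta$ be the output of a stable, strictly proper, rational system $\Lambda$ driven by $dW$. The pay-off is
\begin{equation}
J=\lim_{T\to\infty}\frac1T\,{\mathbb E}\int_0^T|\eta(t)-\theta(t)|^2\,dt .\label{cost}
\end{equation}
We take $\Lambda=0$ in Sections~\ref{conditions} and~\ref{sec-scalar}.

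The closed-loop map from $dW$ to $\eta$ is $T_1+T_2QT_3$. Here $T_1,T_2,T_3$ are stable and rational, $T_2^\sim T_2=I$, $T_3T_3^\sim=I$, and $T_1$ is orthogonal to every $T_2QT_3$ \cite[Ch.~14]{zdg}. Therefore
\begin{equation}
J(Q)=J_0+\|Q-\Gamma\|^2,\label{J}
\end{equation}
where $J_0$ does not depend on $Q$, and $\Gamma$ is the orthogonal projection of $T_2^\sim\Lambda T_3^\sim$ onto $H_2$.

\begin{problem}[Team optimality among linear strategies]
\label{P1}
Minimize $J$ over all admissible $Q$.
\end{problem}

\begin{problem}[Person-by-person optimality]
\label{P2}
Find an admissible $Q$ such that $J$ cannot be lowered by an admissible change of $K_1$ alone, or of $K_2$ alone.
\end{problem}

We call a finite order strategy \emph{locally optimal} if it minimizes $J$ among the admissible finite order strategies in some $H_2$ neighborhood of it.

\section{Existence and Variational Equation}
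\label{variational}

We first express the information structure as a quadratic equation. Let $S_y=\diag(I_{p_1},-I_{p_2})$ and $S_u=\diag(I_{m_1},-I_{m_2})$, and define
\begin{equation}
\bA=\Theta\,\diag(S_y,S_u)\,\Theta^{-1}=\mat{\ma&\mb\\ \mc&\md},\qquad
E=\ma+\mb Q,\qquad D=\md-Q\mb .\label{Adef}
\end{equation}
The matrix $\bA$ is stable and rational, depends only on the data, and satisfies $\bA^2=I$. We also use
\begin{gather*}
\Phi=I+C(sI-A)^{-1}L,\qquad \Psi=R^{1/2}\big(I+F(sI-A)^{-1}B\big),\\
Q_0=R^{1/2}F(sI-A)^{-1}L,\qquad M_c=\Psi(I-KP)^{-1}.
\end{gather*}

\begin{lemma}
\label{riccati}
A parameter $Q\in H_2$ is admissible if and only if
\begin{equation}
\mc+\md Q-Q\ma-Q\mb Q=0.\label{ric}
\end{equation}
In that case the following hold.

{\bf (1)} $E^2=I$, $D^2=I$ and $E\mb=-\mb D$.

{\bf (2)} $E=M^{-1}S_yM$ and $D=M_cS_uM_c^{-1}$.

{\bf (3)} $\mb=\Phi^{-1}(S_yP-PS_u)\Psi^{-1}$, and
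\begin{equation}
E=\Phi^{-1}S_y\Phi+\mb(Q-Q_0),\qquad D=\Psi S_u\Psi^{-1}-(Q-Q_0)\mb.\label{ED}
\end{equation}
\end{lemma}

\begin{proof}
The matrix $K$ is block diagonal if and only if $\graph K$ is invariant under $\diag(S_y,S_u)$. By (\ref{youla}) this means that $\graph Q$ is invariant under $\bA$, which is (\ref{ric}). Then
\begin{equation}
\mat{I&0\\-Q&I}\bA\mat{I&0\\Q&I}=\mat{E&\mb\\0&D},\label{Atri}
\end{equation}
and squaring gives {\bf (1)}.

From $\dot y=\Phi e+Pu$ and $v=\Psi u+Q_0e$ we obtain
\begin{equation}
\Theta=\mat{I&0\\Q_0&I}\mat{\Phi^{-1}&0\\0&\Psi}\mat{I&-P\\0&I}.\label{factor}
\end{equation}
Substitution in (\ref{Adef}) gives {\bf (3)}.

Applying $\Theta^{-1}$ to $\bA\mat{I\\Q}=\mat{I\\Q}E$ gives $S_yM=ME$. Next, $[-Q\ \ I]\,\Theta$ annihilates $\graph K$, so it is a left multiple of $[-K\ \ I]$. Multiplying on the right by $\mat{P\\I}$ and using (\ref{factor}) shows that the multiplier is $M_c$. Now $[-Q\ \ I]\,\bA=D\,[-Q\ \ I]$ gives $M_cS_u=DM_c$.
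\end{proof}

Thus $\mb$ is a normalized form of the two cross channels $P_{12}$ and $P_{21}$. The constraint (\ref{ric}) is affine when $\mb=0$.

\begin{theorem}
\label{existence}
If an admissible strategy exists, then Problem~\ref{P1} has a solution. Every such solution also solves Problem~\ref{P2}.
\end{theorem}

\begin{proof}
By (\ref{J}), a minimizing sequence has a subsequence that converges weakly in $H_2$. Weak convergence implies pointwise convergence on $\bC_+$, so the limit satisfies (\ref{ric}). The norm is weakly lower semicontinuous, so the limit is a minimizer. The second statement is immediate.
\end{proof}

Let $\mathcal S$ be the Smirnov class of $\bC_-$. It consists of the quotients $f/g$ with $f,g$ bounded and analytic on $\bC_-$ and $g$ outer. It is an algebra, and its elements are determined by their boundary values. We call a function on the axis \emph{integrable} if it is integrable against $d\omega/(1+\omega^2)$. After a Cayley transform, the integrable elements of $\mathcal S$ form $H^1$ and the bounded elements form $H^\infty$ \cite[Ch.~II]{garnett}.

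\begin{lemma}[Variational equation]
\label{vareq}
Suppose $Q$ is person-by-person optimal, or has finite order and is locally optimal. Then
\begin{equation}
D^\sim(Q-\Gamma)+(Q-\Gamma)E^\sim\quad\text{has entries in }\mathcal S.\label{crit}
\end{equation}
\end{lemma}

\begin{proof}
For $\epsilon=\pm1$ consider directions
\begin{equation}
\Delta=(I+\epsilon D)\,X\,(I+\epsilon E).\label{Delta}
\end{equation}
Lemma~\ref{riccati}{\bf (1)} gives $D\Delta=\Delta E$ and $\Delta\mb\Delta=0$. Replacing $Q$ by $Q+t\Delta$ changes the left side of (\ref{ric}) by $t(D\Delta-\Delta E)-t^2\Delta\mb\Delta=0$. So the whole line $Q+t\Delta$ is admissible whenever $\Delta\in H_2$. Along this line the part of $\graph Q$ on which $\bA=-\epsilon I$ does not move, so only one of $K_1,K_2$ changes.

Let $g$ be the outer function on $\bC_+$ with $|g|=(1+|Q|)^{-2}$ on the axis and $g(1)>0$. If $X=gX_0$ with $X_0\in H_2$, then $\Delta\in H_2$. Hence $\langle\Delta,Q-\Gamma\rangle=0$ for all such $X$, which says that
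\[
g\,(I+\epsilon E)(Q-\Gamma)^\sim(I+\epsilon D)\in H_2 .
\]
Subtract the two cases $\epsilon=\pm1$, divide by $g$ and apply $\sim$. This gives (\ref{crit}). For rational $Q$, take $g=1$ and rational $X_0$, which are dense in $H_2$.
\end{proof}

An admissible $Q$ satisfying (\ref{crit}) is called \emph{critical}. For rational $Q$, (\ref{crit}) says that the matrix has no poles in $\bC_-$.

\section{Optimality Conditions for Noisy Information Structures}
\label{conditions}

In this section $\Gamma=0$. We attach to each admissible strategy two polynomials in $\lambda$, defined for almost every $s\in i\bR$:
\begin{equation}
\chi_e(s,\lambda)=\det(\lambda I-EE^\sim),\qquad \chi_c(s,\lambda)=\det(\lambda I+DD^\sim).\label{chi}
\end{equation}
The roots of $\chi_e$ are positive and those of $\chi_c$ are negative.

\begin{remark}
\label{coherence}
Since $\dot y=Me$ and $e$ is white, $\Xi=MM^\sim$ is the closed-loop spectral density of the observations. By Lemma~\ref{riccati}{\bf (2)}, $EE^\sim$ is similar to $S_y\Xi S_y\Xi^{-1}$. Let $\gamma_j$ be the canonical coherences between $y^1$ and $y^2$, that is, the singular values of $\Xi_{11}^{-1/2}\Xi_{12}\Xi_{22}^{-1/2}$. The roots of $\chi_e$ are then $\big(\frac{1+\gamma_j}{1-\gamma_j}\big)^{\pm1}$, together with $|p_1-p_2|$ roots equal to $1$.

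In the same way, $\chi_c$ encodes the canonical coherences of $M_c^\sim M_c$. This matrix is the frequency weight of the cost incurred by an independent signal added at the actuators, with the loop closed.
\end{remark}

\subsection{The Conservation Law}

We use the following form of the reflection principle.

\medskip\noindent{\bf (R)} {\it Let $f$ be integrable, and suppose $\beta_1f$ and $\beta_2\bar f$ belong to $\mathcal S$, where $\beta_1,\beta_2$ are finite Blaschke products on $\bC_-$. Then $f$ is rational and has no pole on the extended axis. Its poles, with multiplicity, lie among the zeros of $\beta_1$ and the mirror images of the zeros of $\beta_2$.}
\medskip

Indeed, after a Cayley transform $f$ has meromorphic extensions to both sides of the circle, and these are of class $H^1$ up to the circle. They join by Morera's theorem.

\begin{theorem}[Conservation law]
\label{law}
Let $Q$ be critical; in particular, $Q$ may be any solution of Problem~\ref{P1} or Problem~\ref{P2}. Then $E$ and $D$ are bounded, and
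\begin{equation}
\chi_e(s,\lambda)\,\chi_c(s,\lambda)=\frac{p(s^2,\lambda)}{\mu(s)\,\mu(-s)},\label{conservation}
\end{equation}
where $p$ is a real polynomial of degree at most $2n$ in its first argument, and $\mu$ is given by (\ref{mu}).
\end{theorem}

\begin{proof}
Define
\begin{equation}
Z=D^\sim Q+QE^\sim,\qquad \bB=\mat{E^\sim&0\\Z&-D^\sim}.\label{Bdef}
\end{equation}
The entries of $E^\sim$ and $D^\sim$ are in $\mathcal S$ because $Q\in H_2$. Those of $Z$ are in $\mathcal S$ by (\ref{crit}). On the axis,
\begin{equation}
\mat{I&0\\-Q&I}\bB\mat{I&0\\Q&I}=\mat{E^\sim&0\\0&-D^\sim}.\label{Btri}
\end{equation}
So $\bB$ is a second involution that preserves $\graph Q$. By (\ref{Atri}) and (\ref{Btri}), $\bA\bB$ is similar to a block triangular matrix with diagonal blocks $EE^\sim$ and $-DD^\sim$. Hence
\begin{equation}
\chi_e\,\chi_c=\det(\lambda I-\bA\bB).\label{lax}
\end{equation}
The left side is real on the axis. The right side extends to $\bC_-$, where its only poles are those of $\bA$.

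We bound these poles. Every minor of a system $D_0+C_0(sI-A_0)^{-1}B_0$ becomes a polynomial when multiplied by $\det(sI-A_0)$, by the Schur complement formula. By (\ref{theta}), (\ref{thetainv}) and the Cauchy--Binet formula, every minor of $\bA$ is therefore proper, with denominator dividing $\mu$. Let $\beta(s)=\mu(s)/\mu(-s)$, a finite Blaschke product on $\bC_-$. A second use of Cauchy--Binet shows that $\beta f\in\mathcal S$ for every coefficient $f$ of (\ref{lax}).

To apply {\bf (R)} we need integrability. Consider
\[
\tau=\tr\big[(\bA\bB)^2\big]=\tr\big[(EE^*)^2\big]+\tr\big[(DD^*)^2\big]>0 .
\]
We have $\beta^2\tau\in\mathcal S$ and $\tau\le \text{const}\,(1+|Q|)^4$, so $\tau^{1/2}$ is integrable. Factor $\beta^2\tau=\iota h^2$ with $\iota$ inner and $h$ outer. Then $|h|^2=\tau$, so $h$ is integrable and $\beta^2\bar h=\iota h\in\mathcal S$. By {\bf (R)}, $h$ is bounded. Hence $\tau$, $E$ and $D$ are bounded.

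Each coefficient $f$ of (\ref{lax}) is now bounded and real, with $\beta f\in\mathcal S$. By {\bf (R)} it is a proper rational function with denominator dividing $\mu(s)\mu(-s)$. Since $f(-i\omega)=\overline{f(i\omega)}=f(i\omega)$, it is even and has real coefficients.
\end{proof}

We call the curve $p(s^2,\lambda)=0$ the \emph{spectral curve} of the strategy. Over the axis, its positive sheets belong to estimation and its negative sheets to control. Continuation into the complex plane may exchange the two kinds of sheets.

\subsection{Conditions for Finite Order}

We say that a critical strategy \emph{separates} if the coefficients of $\chi_e$ are rational in $s$. By (\ref{conservation}), those of $\chi_c$ are then rational too.

\begin{corollary}
\label{split}
Let $Q$ be critical.

{\bf (1)} If $Q$ has finite order, then it separates.

{\bf (2)} If $Q$ separates and is continuous on the extended axis, then it has finite order.

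{\bf (3)} Suppose that for $i=1,2$ the stationary filter ${\mathbb E}\{x(t)\mid y^i(\tau),\ \tau\le t\}$ is the output of a stable finite dimensional linear system driven by $dy^i$. Then $Q$ separates.
\end{corollary}

\begin{proof}
{\bf (1)} This is clear from (\ref{chi}).

{\bf (2)} The polynomials $\chi_e$ and $\chi_c$ are coprime at every point of the extended axis. By B\'ezout's identity, the spectral projector of $\bA\bB$ onto $\graph Q$ is a polynomial in $\bA\bB$ whose coefficients are rational and have no poles on the extended axis. So the projector is meromorphic on $\bC_-$ with finitely many poles, and is continuous up to the boundary. Its range continues $Q$ meromorphically to $\bC_-$, continuously near each boundary point. By Morera's theorem $Q$ is meromorphic on the sphere, hence rational.

{\bf (3)} We have $\hat x=M_xe$ with $M_x\in H_2$ and $M=I+CM_x$. Let $M_i$ be the $i$th block row of $M$, and let $Y_i\in H_2$ be the rational transfer function of the $i$th filter. The error $x-\hat x$ is independent of the past of $e$, which contains the past of $y^i$. The orthogonality principle therefore says that $(M_x-Y_iM_i)M_i^\sim$ has entries in $\mathcal S$. Multiply by $C_j$ and add the $j$th block row of $M_i^\sim$. This gives
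\begin{equation}
\Xi_{ji}-C_jY_i\,\Xi_{ii}\in\mathcal S,\qquad i,j=1,2.\label{filter}
\end{equation}
Take $j=i$. Then $(I-C_iY_i)\Xi_{ii}(I-C_iY_i)^\sim$ is Hermitian, integrable and in $\mathcal S$, so it is constant by {\bf (R)}. Thus $\Xi_{ii}$ is rational. Being integrable, it has no poles on the extended axis. Now (\ref{filter}) gives $\beta_1\Xi\in\mathcal S$ for some finite Blaschke product $\beta_1$. Since $\Xi$ is Hermitian, {\bf (R)} shows that it is rational. By Remark~\ref{coherence}, so is $\chi_e$.
\end{proof}

\section{Applications in Filtering and Control}
\label{applications}

We now show that separation fails. For low order plants this follows from the degree bound in (\ref{conservation}). For plants of arbitrary order we deform the pay-off.

\subsection{Scalar Subsystems}
\label{sec-scalar}

\begin{theorem}
\label{scalar}
Let $\Lambda=0$ and $m_i=p_i=1$. Let $GG^T>0$ and $H>0$, and let $R$ be diagonal. Assume one of the following.

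{\bf (i)} $n=1$ and $B_1B_2C_1C_2\neq0$.

{\bf (ii)} $n=2$, the matrices $B$, $C$ and $GG^T$ are diagonal and nonsingular, and $A$ is not diagonal.

Then Problem~\ref{P1} has a solution, and no critical strategy separates. In particular, no finite order strategy is person-by-person optimal or locally optimal. At a person-by-person optimal linear strategy, the two local filters are not both finite dimensional linear systems.
\end{theorem}

\begin{proof}
Admissible strategies exist. In case (i) one DM can stabilize the plant. In case (ii) we can use local high gain feedback followed by fast low-pass filters. So Theorem~\ref{existence} applies.

Let $Q$ be critical, and write $S=\diag(1,-1)$. Put $\sigma_e=\tr EE^\sim$ and $\sigma_c=\tr DD^\sim$. Since $\det E=\det D=-1$,
\[
\chi_e=\lambda^2-\sigma_e\lambda+1,\qquad \chi_c=\lambda^2+\sigma_c\lambda+1 .
\]
Since $E^2=D^2=I$, on the axis we have, in the Frobenius norm,
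\begin{equation}
\sigma_e-2=\tfrac12|E-E^\sim|^2,\qquad \sigma_c-2=\tfrac12|D-D^\sim|^2 .\label{sig}
\end{equation}

Suppose that $\sigma_e$ and $\sigma_c$ are rational. They are then even and proper. By Theorem~\ref{law}, both $\sigma_e-\sigma_c$ and $\sigma_e\sigma_c$ have denominators dividing $\mu(s)\mu(-s)$. At a common pole of $\sigma_e$ and $\sigma_c$, the two orders add in the product. A pole of only one of them survives in the difference. Hence
\begin{equation}
\deg\sigma_e+\deg\sigma_c\le4n.\label{degree}
\end{equation}

We compare this with the decay at infinity. The spectral factorization identities are
\begin{align*}
\Phi\Phi^\sim&=I+C(sI-A)^{-1}GG^T(-sI-A^T)^{-1}C^T,\\
\Psi^\sim\Psi&=R+B^T(-sI-A^T)^{-1}H(sI-A)^{-1}B .
\end{align*}
In both cases (i) and (ii), the off-diagonal entries of $P$, $\Phi\Phi^\sim$ and $\Psi^\sim\Psi$ are $O(s^{-n})$, $O(s^{-n-1})$ and $O(s^{-2})$ respectively. In particular $\mb=O(s^{-n})$. Moreover,
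\begin{align*}
\Phi^{-1}S\Phi-(\Phi^{-1}S\Phi)^\sim&=\Phi^{-1}(S\Phi\Phi^\sim-\Phi\Phi^\sim S)(\Phi^\sim)^{-1}=O(s^{-n-1}),\\
\Psi S\Psi^{-1}-(\Psi S\Psi^{-1})^\sim&=(\Psi^\sim)^{-1}(\Psi^\sim\Psi S-S\Psi^\sim\Psi)\Psi^{-1}=O(s^{-2}).
\end{align*}
The function $Q-Q_0$ is square integrable near infinity. So (\ref{ED}) and (\ref{sig}) give, for large $\omega_0$,
\begin{equation}
\int_{\omega_0}^\infty\big[\omega^{2n}(\sigma_e-2)+\omega^2(\sigma_c-2)\big]\,d\omega<\infty.\label{decay}
\end{equation}
Thus the even rational functions $\sigma_e-2$ and $\sigma_c-2$ vanish at infinity to order at least $2n+2$ and $4$ respectively. If neither were identically zero, their degrees would add up to at least $2n+6$. This contradicts (\ref{degree}), since $n\le2$.

Suppose $\sigma_e\equiv2$. By (\ref{sig}), the bounded analytic matrix $E$ is Hermitian on the axis, so it is constant. Letting $s\to+\infty$ gives $E=S$. By (\ref{ED}),
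\[
\Phi^{-1}S\Phi-S=-\mb(Q-Q_0).
\]
The left side is rational, and $\omega^n$ times the right side is square integrable near infinity. So both sides are $O(s^{-n-1})$. Expanding $\Phi$ at infinity, we find that $CA^j\Sigma C^T$ is diagonal for $0\le j<n$.

Here $\Sigma>0$, because $GG^T>0$. In case (i) we get $C_1\Sigma C_2=0$, which is false. In case (ii), $\Sigma$ and $A\Sigma$ are diagonal. Then $A$ is diagonal, which is false.

If $\sigma_c\equiv2$, the same argument gives $D=S$, and shows that $B^T\Pi A^jB$ is diagonal for $0\le j<n$. Since $\Pi>0$, we reach the same contradictions.

So $Q$ does not separate. The remaining claims follow from Lemma~\ref{vareq} and Corollary~\ref{split}.
\end{proof}

We add two observations.

\textbf{(O1):} The coupling hypothesis in (ii) is necessary. If $A$ is diagonal, the two subsystems are independent and centered under every admissible strategy. The cross term of $H$ then contributes nothing, and two first order LQG controllers are optimal. When $A$ is not diagonal, the proof shows that $\sigma_e\not\equiv2$ at every critical strategy. So the two observation processes are never independent there.

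\textbf{(O2):} In case (i) the conservation law has only two unknown constants. Let $\gamma_e$ and $\gamma_c$ be the two coherences of Remark~\ref{coherence}. Evaluating (\ref{conservation}) at $\lambda=\pm1$ and using (\ref{decay}) gives
\[
\frac{\gamma_e^2}{(1-\gamma_e^2)(1-\gamma_c^2)}=\frac{\alpha_e}{|\mu(i\omega)|^2},\qquad
\frac{\gamma_c^2}{(1-\gamma_e^2)(1-\gamma_c^2)}=\frac{\alpha_c}{|\mu(i\omega)|^2},
\]
with constants $\alpha_e,\alpha_c>0$. The two coherences are proportional, and each is obtained from a quadratic equation.

\subsection{Plants of Arbitrary Order}
\label{sec-generic}

\begin{assumptions}
\label{A2}
$m_1=m_2=p_1=p_2=k$, and for some real $\omega$ the matrix $\mb(i\omega)$ has $2k$ distinct nonzero singular values.
\end{assumptions}

By Lemma~\ref{riccati}{\bf (3)}, the second condition holds if the constant matrix $(S_yCB-CBS_u)R^{-1/2}$ has distinct nonzero singular values. When $n\ge k$, this is the case for almost all $(B,C)$.

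We consider reference models with $q$ oscillatory modes,
\begin{equation}
\Lambda_\rho(s)=\sum_{j=1}^q\Big(\frac{\rho_j}{s+z_j}+\frac{\bar\rho_j}{s+\bar z_j}\Big).\label{reference}
\end{equation}
The $z_j$ are distinct and have positive real and imaginary parts. The $\rho_j$ are arbitrary complex matrices.

\begin{theorem}
\label{generic}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold. There are an integer $q_0$ and a finite set $\mathcal Z\subset\bC_+$, depending only on $(A,B,C,G,H,R)$, with the following property. Let $q\ge q_0$ and $z_1,\dots,z_q\notin\mathcal Z$. Then for all $\rho$ outside a countable union of real algebraic hypersurfaces, no finite order strategy is locally optimal. For such $\rho$, every solution of Problem~\ref{P1} has infinite order.
\end{theorem}

The proof compares two facts. The poles of the reference model force the estimation and control sheets of the spectral curve to meet. But if optimal strategies of a fixed finite order existed for an open set of $\rho$, the sheets could meet only at finitely many points fixed by the plant.

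We first fix notation. Let $\mathcal Z_0\subset\bC_-$ consist of the poles of $\bA$ and the points where $\mb\mb^\sim$ is singular or has a repeated eigenvalue. This set is finite by Assumptions~\ref{A2}. Let $\mathcal Z$ consist of $-\mathcal Z_0$ and the points of $\bC_+$ where $T_2$ or $T_3$ loses rank. In (\ref{J}) we have
\[
\Gamma=\sum_{j=1}^q\Gamma_j,\qquad \Gamma_j=\frac{r_j}{s+z_j}+\frac{\bar r_j}{s+\bar z_j},\qquad r_j=T_2(z_j)^T\rho_j\,T_3(z_j)^T .
\]
The linear map $\rho\mapsto r=(r_1,\dots,r_q)$ is onto $(\bC^{2k\times2k})^q$. So it suffices to prove the theorem with $r$ as the parameter.

For $s\in\bC_+$, let $\mathcal M_s$ be the set of complex matrices $X$ such that $\Theta(s)^{-1}\graph X$ meets each eigenspace of $\diag(S_y,S_u)$ in dimension $k$. This is the complement of an algebraic subset in a product of two Grassmannians. So it is a connected complex manifold of dimension $\delta=2k^2$, and it varies holomorphically with $s$. For admissible $Q$ we have $Q(s)\in\mathcal M_s$. The tangent space there is $\{X:D(s)X=XE(s)\}$. Indeed, differentiating (\ref{ric}) gives one inclusion, and the dimensions agree because $D$ and $E$ are involutions of trace zero.

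For $s\in\bC_-$ and $Y^T\in\mathcal M_{-s}$, put
\begin{equation}
V=\ma^\sim(s)+Y\mb^\sim(s),\qquad U=\md^\sim(s)-\mb^\sim(s)Y .\label{UV}
\end{equation}
These are involutions of trace zero, and $\mb^\sim V=-U\mb^\sim$. Define
\[
\mathcal N_s=\{(Y,Z):Y^T\in\mathcal M_{-s},\ UZ=ZV\},\qquad \bB=\mat{V&0\\Z&-U}.
\]
Then $\mathcal N_s$ is a connected complex manifold of dimension $2\delta$, and $\bB$ is an involution.

Let $Q$ be a critical strategy of finite order, and define $Z$ by (\ref{Bdef}). It determines the point $(Q^\sim(s),Z(s))\in\mathcal N_s$, at which $V=E^\sim$ and $U=D^\sim$. By (\ref{crit}), the only poles of $Z$ in $\bC_-$ are the points $-z_j$ and $-\bar z_j$. Identity (\ref{lax}) remains valid, now as an identity of rational functions.

A \emph{family} is a real analytic map from an open ball of parameters $r$ to minimal stable realizations, of one fixed order $\nu$, of admissible strategies $Q_r$. We require each $Q_r$ to be critical for the parameter $r$. We also require it to be a local minimizer of $J$ among the admissible $Q$ of McMillan degree at most $3\nu+4n+2k$.

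A real analytic map from the ball into a complex manifold is \emph{submersive} if the complex linear extension of its differential is onto at every point. Such a map extends locally to a holomorphic submersion. So a holomorphic function that is not identically zero on the connected target cannot vanish identically along the map.

\begin{lemma}
\label{submersion}
For a family with $q\ge2$, the following maps are submersive.

{\bf (1)} $r\mapsto(Q_r^\sim(s),Z_r(s))\in\mathcal N_s$, for each $s\in\bC_-$ other than the points $-z_l$, $-\bar z_l$.

{\bf (2)} $r\mapsto(Q_r(z_l),r_l)\in\mathcal M_{z_l}\times\bC^{2k\times2k}$, for each $l$.
\end{lemma}

\begin{proof}
Fix $j$, write $z=z_j$, and vary only $r_j$. For two complex tangent vectors $\partial,\partial'$ to this slice, define
\begin{equation}
\Omega(\partial,\partial')(s)=\tr\big(\partial Q\,\partial'Q^\sim-\partial'Q\,\partial Q^\sim\big).\label{Omega}
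\end{equation}
This is an odd rational function of $s$ with no poles on the axis. It is $O(s^{-2})$ at infinity, and hence $O(s^{-3})$.

\emph{Step 1: the poles of $\Omega$.} Differentiating (\ref{ric}) gives $E^\sim dQ^\sim=dQ^\sim D^\sim$, where $d$ acts on the parameter. So for any matrix $X$,
\begin{equation}
\tr(X\,dQ^\sim)=\tfrac12\tr\big(D^\sim(D^\sim X+XE^\sim)\,dQ^\sim\big).\label{liouville}
\end{equation}
Take $X=Q-\Gamma$. By (\ref{crit}), the right side has no poles in $\bC_-$. Taking the exterior derivative, we see that $\Omega-\tr(d\Gamma\wedge dQ^\sim)$ has no poles in $\bC_-$.

Let $\partial_\alpha$ and $\bar\partial_\alpha$ be the Wirtinger derivatives in the direction $r_j=\alpha$. Then $\partial_\alpha\Gamma=\alpha/(s+z)$ and $\bar\partial_\alpha\Gamma=\bar\alpha/(s+\bar z)$. The function $\Omega(\partial_\alpha,\partial_{\alpha'})$ has at most simple poles at $\pm z$ and is $O(s^{-3})$, so it is zero. Similarly $\Omega(\bar\partial_\alpha,\bar\partial_{\alpha'})=0$. The mixed term has at most simple poles at $\pm z,\pm\bar z$, and its residue at $-z$ gives
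\begin{equation}
\Omega(\partial_\alpha,\bar\partial_{\alpha'})(s)=\frac{2(z^2-\bar z^2)\,s}{(s^2-z^2)(s^2-\bar z^2)}\;h(\alpha,\alpha'),\label{mixed}
\end{equation}
where
\[
h(\alpha,\alpha')=\tr\big(\alpha\,(\bar\partial_{\alpha'}Q)(z)^T\big)=\langle\partial_\alpha\Gamma,\bar\partial_{\alpha'}Q\rangle .
\]
Here $\langle\cdot,\cdot\rangle$ is extended bilinearly.

\emph{Step 2: the rank of $h$.} Move $r_j$ along a real line with parameter $\tau$, and let a dot denote $d/d\tau$. Let $\Delta_\tau$ be given by (\ref{Delta}) at $Q_\tau$, with $X=X_0/(s+1)$ and $X_0$ a real constant matrix. The strategies $Q_\tau+t\Delta_\tau$ are admissible and have degree at most $3\nu+4n+2k$. So
\[
f(\tau,t)=\tfrac12\|Q_\tau+t\Delta_\tau-\Gamma|_{\tau=0}\|^2
\]
has a local minimum at the origin.

By criticality and (\ref{liouville}), $Q_\tau-\Gamma|_\tau$ is orthogonal to $\dot Q_\tau$. The same computation shows that it is orthogonal to $\Delta_\tau$. Therefore
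\[
f_\tau(\tau,0)=\tau\langle\dot\Gamma,\dot Q_\tau\rangle,\qquad f_t(\tau,0)=\tau\langle\dot\Gamma,\Delta_\tau\rangle .
\]
The Hessian of $f$ at the origin is positive semidefinite. So $\langle\dot\Gamma,\dot Q\rangle\ge0$, and equality forces $\langle\dot\Gamma,\Delta_0\rangle=0$ for all $X_0$ and both signs $\epsilon$.

Now $4\operatorname{Re}h(\alpha,\alpha)$ is the sum of the values of $\langle\dot\Gamma,\dot Q\rangle$ for the two real directions $\alpha$ and $i\alpha$. It is therefore positive unless $\tr(\alpha\Delta_0(z)^T)=0$ for all these $\Delta_0$. The matrices $\Delta_0(z)$ span the tangent space of $\mathcal M_z$ at $Q(z)$. Hence $h$ is nonsingular on a complement of the annihilator of that tangent space, and this complement has dimension $\delta$. By (\ref{mixed}), the form $\Omega(s)$ has rank at least $2\delta$ at every $s\in\bC_-\setminus\{-z,-\bar z\}$.

\emph{Step 3: conclusion.} Take $X=Q-\sum_{l\ne j}\Gamma_l$ in (\ref{liouville}), and put $Z_j=D^\sim X+XE^\sim$. This matrix is finite on $\bC_-\setminus\{-z,-\bar z\}$. Since the $\Gamma_l$ with $l\ne j$ are constant on the slice, (\ref{liouville}) shows that $\Omega(s)$ is the pullback of the holomorphic form $\frac12\,d\tr(UZ\,dY)$ under the map $r_j\mapsto(Q^\sim(s),Z_j(s))\in\mathcal N_s$. As $\dim\mathcal N_s=2\delta$, this map is submersive.

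If $s$ is none of the points $-z_l,-\bar z_l$, then $(Q^\sim,Z)$ differs from $(Q^\sim,Z_j)$ by a fixed automorphism of $\mathcal N_s$. This proves {\bf (1)}. Taking $s=-z_l$ and $j\ne l$ shows that $Q(z_l)$ moves in every direction while $r_l$ stays fixed. This proves {\bf (2)}.
\end{proof}

\begin{lemma}
\label{intertwiner}
Let $(A_1,A_2)$ and $(A_1',A_2')$ be two pairs of complex involutions of trace zero. If $A_1A_2$ and $A_1'A_2'$ have a common eigenvalue $\lambda$, then there is a matrix $X\ne0$ with $XA_i=A_i'X$ for $i=1,2$.
\end{lemma}

\begin{proof}
Suppose first that $\lambda\ne\pm1$. Choose a column $v\neq0$ and a row $w\neq0$ with $A_1'A_2'v=\lambda v$ and $wA_1A_2=\lambda w$. Then $A_1'v$ and $wA_1$ are eigenvectors of the same products with eigenvalue $1/\lambda$. The matrix $X=vw+A_1'vwA_1$ is nonzero. It intertwines the first involutions and the products, and hence also the second involutions.

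Now let $\lambda=\pm1$. Pairs of involutions of trace zero form a connected complex manifold, on which $\det(\lambda I-A_1A_2)$ is not identically zero. Apply Hurwitz's theorem on a small disc through each of the two pairs. It shows that they are limits of pairs whose products share an eigenvalue different from $\pm1$. A limit of the corresponding normalized matrices $X$ has the required property.
\end{proof}

Let $\mathcal R(s)$ be the resultant of $\chi_e(s,\cdot)$ and $\chi_c(s,\cdot)$. For a finite order strategy it is an even rational function. It is finite and nonzero on the extended axis, since the roots of the two polynomials have opposite signs there. Consequently,
\begin{equation}
\mathcal R\text{ has equally many zeros and poles in }\bC_-.\label{balance}
\end{equation}

\begin{lemma}
\label{nonode}
For every member of a family with $q\ge2$, the function $\mathcal R$ is finite and nonzero at each $s\in\bC_-$ outside $\mathcal Z_0$ and the points $-z_l,-\bar z_l$.
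\end{lemma}

\begin{proof}
Let $(A_r,B_r,C_r)$ be the minimal realization of $Q_r$. The subspace
\[
\mathcal X=\{(e,C_r\xi):(sI-A_r)\xi=B_re\}\subset\bC^{4k}
\]
has dimension $2k$ and depends analytically on $(s,r)$, by controllability and observability. It equals $\graph Q_r(s)$ away from the poles of $Q_r$.

Fix $s$ as in the statement. By continuity, $\mathcal X$ is invariant under $\bA$ and $\bB$, and both have trace zero on $\mathcal X$ and on $\mathcal X'=\bC^{4k}/\mathcal X$. The characteristic polynomials of $\bA\bB$ on these two spaces are $\chi_e$ and $\chi_c$. In particular $\mathcal R(s)$ is finite.

Suppose $\mathcal R(s)=0$. Apply Lemma~\ref{intertwiner} to $(\bA,\bB)$ on $\mathcal X'$ and to $(-\bA,-\bB)$ on $\mathcal X$. We obtain a nonzero map $X:\mathcal X'\to\mathcal X$ that anticommutes with $\bA$ and $\bB$. Regard it as a matrix
\[
\bN=\mat{N_1&N_2\\N_3&N_4}
\]
on $\bC^{4k}$. It anticommutes with $\bA$ and $\bB$, and $\bN^2=0$.

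Differentiate the invariance of $\mathcal X$ in a direction of the parameter $r$, and let $\zeta:\mathcal X\to\mathcal X'$ be the derivative of $\mathcal X$. Since $\bA$ does not depend on $r$, the map $\zeta$ commutes with $\bA$. The map from $\mathcal X$ to $\mathcal X'$ induced by $\dot\bB$ is $\zeta\bB-\bB\zeta$. Hence
\begin{equation}
\tr(\bB\bN\dot\bB)=2\tr(X\zeta)=0,\label{obstruction}
\end{equation}
because $X\zeta$ anticommutes with the involution $\bA$. By Lemma~\ref{submersion}{\bf (1)}, (\ref{obstruction}) holds for every tangent vector $(\dot Y,\dot Z)$ to $\mathcal N_s$.

We show that this forces $\bN=0$. We use the fact that the trace pairs the spaces $\mathcal I=\{X:UX=XV\}$ and $\mathcal I'=\{X:VX=XU\}$ nondegenerately.

First take $\dot Y=0$, so that $\dot Z$ is an arbitrary element of $\mathcal I$. Anticommutation with $\bB$ gives $N_2\in\mathcal I'$, and (\ref{obstruction}) reads $\tr(VN_2\dot Z)=0$. So $N_2=0$. The anticommutation relations now give
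\begin{equation}
VN_1=-N_1V,\quad UN_4=-N_4U,\quad N_1\mb=-\mb N_4,\quad \mb N_3=-\ma N_1-N_1\ma.\label{anti}
\end{equation}

Next take an arbitrary $\dot Y\in\mathcal I'$. By (\ref{UV}), $\dot V=\dot Y\mb^\sim$ and $\dot U=-\mb^\sim\dot Y$. Using $\mb^\sim V=-U\mb^\sim$, equation (\ref{obstruction}) becomes
\[
\tr\big(U(\mb^\sim N_1+N_4\mb^\sim)\dot Y\big)=0 .
\]
By (\ref{anti}), $\mb^\sim N_1+N_4\mb^\sim$ belongs to $\mathcal I$, so it is zero. Therefore
\[
N_1\mb\mb^\sim=-\mb N_4\mb^\sim=\mb\mb^\sim N_1 .
\]
Since $s\notin\mathcal Z_0$, the matrix $\mb\mb^\sim$ has distinct eigenvalues, so $N_1$ is diagonalizable. But $N_1^2=0$, so $N_1=0$. Since $\mb$ is invertible, (\ref{anti}) gives $N_4=N_3=0$. Thus $\bN=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{generic}]
\emph{Step 1: reduction to families.} Fix $\nu$. Let $\mathcal E_\nu$ be the set of $r$ for which some critical strategy of degree $\nu$ is a local minimizer among the admissible $Q$ of degree at most $3\nu+4n+2k$.

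Minimality, stability, (\ref{ric}) and (\ref{crit}) are semialgebraic conditions on $r$ and a realization. The $H_2$ norms are given by Lyapunov equations. So $\mathcal E_\nu$ is semialgebraic, by the Tarski--Seidenberg theorem. If it has empty interior, it lies in a real algebraic hypersurface. Otherwise, semialgebraic choice and the generic analyticity of semialgebraic maps \cite{bcr} produce a family.

By Lemma~\ref{vareq}, every $r$ that admits a locally optimal finite order strategy lies in some $\mathcal E_\nu$. It remains to show that no family exists when $q$ is large.

\emph{Step 2: the spectrum for large $Z$.} Every invertible complex matrix can be multiplied by an invertible diagonal matrix so that the product has distinct eigenvalues \cite{chls}. Fix $s\in\bC_-\setminus\mathcal Z_0$ and $Y$. In bases that diagonalize $U$ and $V$, every diagonal matrix lies in $\mathcal I$. So there is $Z_0\in\mathcal I$ such that $\mb Z_0$ has distinct nonzero eigenvalues $\ell_1,\dots,\ell_{2k}$.

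If $tZ\to Z_0$ as $t\to0$, then
\[
t\,\bA\bB\to\mat{\mb Z_0&0\\ \md Z_0&0}.
\]
A product of two involutions is similar to its inverse. So the $4k$ eigenvalues of $\bA\bB$ are asymptotic to
\begin{equation}
\ell_i/t\quad\text{and}\quad t/\ell_i,\qquad i=1,\dots,2k.\label{large}
\end{equation}
In particular they are distinct for small $t$. Hence the discriminant $\mathcal D(s,Y,Z)$ of $\det(\lambda I-\bA\bB)$ vanishes identically on no $\mathcal N_s$ with $s\notin\mathcal Z_0$.

Let $s_0\in\mathcal Z_0$. Near the connected fiber $\mathcal N_{s_0}$ we can write $\mathcal D=(s-s_0)^{o(s_0)}\mathcal D_0$, where $\mathcal D_0$ is holomorphic and not identically zero on that fiber. The integer $o(s_0)$ depends only on the plant and the weights. (If some $\mathcal N_{s_0}$ is empty, there are no admissible strategies and nothing to prove.)

\emph{Step 3: a generic member of the family.} Suppose a family with $q\ge2$ exists. By Lemma~\ref{submersion} and Step 2, each of the following finitely many conditions fails only on the zero set of a nonzero analytic function of $r$. So we can choose one member that satisfies all of them:

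{\bf (C1)} $\mathcal D_0(s_0,Q^\sim(s_0),Z(s_0))\ne0$ for every $s_0\in\mathcal Z_0$.

{\bf (C2)} For every $l$, the matrix $\mb\,(Ur_l+r_lV)$, evaluated at $s=-z_l$, has distinct nonzero eigenvalues.

\noindent For {\bf (C2)}, note that $r_l\mapsto Ur_l+r_lV$ maps onto $\mathcal I$.

\emph{Step 4: counting poles and zeros.} By (\ref{crit}), $Ur_l+r_lV$ is the residue of $Z$ at $-z_l$. So by {\bf (C2)}, the roots of $\chi_e\chi_c$ behave as in (\ref{large}) with $t=s+z_l$. Each of $\chi_e$ and $\chi_c$ has a root set that is invariant under $\lambda\mapsto1/\lambda$. So each has $k$ large roots and $k$ small roots.

In the resultant, $3k^2$ differences of roots have exact order $t^{-1}$, and the other $k^2$ have exact order $t$. Thus $\mathcal R$ has a pole of order $2k^2$ at $-z_l$, and by conjugation at $-\bar z_l$. It has at least $4qk^2$ poles in $\bC_-$.

By Lemma~\ref{nonode}, all zeros of $\mathcal R$ in $\bC_-$ lie in $\mathcal Z_0$. Near $s_0\in\mathcal Z_0$, the eigenvalues of $\bA\bB$ are $O(|s-s_0|^{-2n})$. Up to sign, $\mathcal D$ is $\mathcal R^2$ times a product of fewer than $8k^2$ differences of eigenvalues. So {\bf (C1)} gives
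\[
2\ord_{s_0}\mathcal R\le o(s_0)+16nk^2 .
\]
By (\ref{balance}),
\[
4qk^2\le\sum_{s_0\in\mathcal Z_0}\big(|o(s_0)|+8nk^2\big).
\]
The right side depends only on $(A,B,C,G,H,R)$. Choose $q_0\ge2$ so that this inequality fails for $q\ge q_0$. Then no family exists for such $q$, and the proof is complete.
\end{proof}

\begin{remark}
In (\ref{reference}) the reference model may be driven by all components of $W$. Suppose $C(sI-A+LC)^{-1}G$ has full row rank for some $s$. Then we may restrict $\Lambda_\rho$ to act on $W^0$ alone, because $\rho\mapsto r$ remains onto after enlarging $\mathcal Z$ by finitely many points. The augmented state noise is then independent of the observation noises, as in \cite{ca}.
\end{remark}

\section{Conclusions and Future Work}

For stationary two-person LQG teams, every person-by-person optimal linear time-invariant strategy has a spectral curve whose degree is bounded in terms of the dimensions of the plant. A finite order strategy requires this curve to split into an estimation part and a control part. We ruled out finite order optima for all parameters in the scalar models of Theorem~\ref{scalar}, and for almost every reference model in the setting of Theorem~\ref{generic}. In the scalar models, this answers the stationary form of question (F3) of \cite{ca} negatively for linear strategies.

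The following questions remain open.

\begin{description}
\item[(F1)] Theorem~\ref{generic} assumes square, nondegenerate cross channels and varies the reference model. We expect the conclusion to hold whenever $\mb\not\equiv0$, and for generic state space data without a reference model.

\item[(F2)] The conservation law is a necessary condition. It remains to find equations that determine the finitely many coefficients of $p$, and to recover $K$ from the curve.

\item[(F3)] The proof of Theorem~\ref{law} encodes two DMs by one involution and uses time invariance. We do not know an analogue for three or more DMs, or for a finite horizon.
\end{description}

\end{document}
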